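# Streaming Delay Over Random Hamiltonian Cycles Under Adaptive Joins and Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Srikant stream live content with logarithmic delay over $M$ random Hamiltonian cycles. A joining peer breaks into a random edge of each cycle, and a departing peer is spliced out. Their analysis takes churn to be independent of the topology. We determine how far the guarantee extends when an adversary who sees the topology chooses $T$ joins and departures. Fix $M\ge2$, start with $N$ peers, and keep the population between $N/2$ and $2N$. With $\lambda=T/N^{1-1/M}$, the delay that the adversary can force on the resulting overlay is, with high probability and up to constant factors,

$$\min\Big\{N,\ \lambda+\log N\cdot\log\Big(2+\frac{\log N}{\log(2+1/\lambda)}\Big)\Big\}.$$

The lower bound holds for every dissemination algorithm. The upper bound is attained at rate $1/M$ by flooding and at full rate with linear coding. In particular, $\Theta(N^{2-1/M})$ operations are necessary and sufficient to make the delay linear. We also analyze two insertion rules that produce the same random overlay under oblivious churn. One needs $\Theta(N^M)$ operations to reach linear delay, and the other keeps the delay $O(N^{1/M})$ indefinitely. The main tool is an encoding argument that controls order patterns even though the adversary influences where new peers can land.

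## I. Introduction

In peer-to-peer (P2P) streaming, the viewers relay the content, and they come and go while it is being broadcast. A pairing algorithm must therefore keep paths from the source short while changing only a few connections at a time. Kim and Srikant [1] use the pairing algorithm of Law and Siu [2], which maintains $M$ Hamiltonian cycles through the peers. For every fixed rate below capacity, they obtain delay $O(\log N)$ with high probability.

Their proof rests on the fact that the cycles stay independent and uniformly random [1, Proposition 3]. This holds for any amount of churn that is independent of the cycles. It can fail if a peer leaves because of where it has landed, or if an attacker chooses whom to disconnect. We ask how much of the delay guarantee can be retained in that case.

We answer this up to constant factors, for every fixed $M\ge2$ and every number $T$ of adaptive operations. The population is kept within a factor of two of $N$. As in [1], delay is measured on the overlay produced by the churn, which is held fixed during dissemination.

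| Budget, with $\lambda=T/N^{1-1/M}$ | Order of the delay |
|---|---|
| $\lambda\le N^{-\varepsilon}$, for fixed $\varepsilon>0$ | $\log N$ |
| $1\le\lambda\le\log N\log\log N$ | $\log N\log\log N$ |
| $\log N\log\log N\le\lambda\le N$ | $T/N^{1-1/M}$ |
| $\lambda\ge N$ | $N$ |

Departures alone cannot push the delay beyond order $N^{1/M}$. With joins, it keeps growing at the same rate until it is linear. Adding cycles gives little protection against this, since $o(N^2)$ operations suffice for every fixed $M$.

The weakness comes from inserting peers into uniformly random *edges*. If peers are inserted according to random *labels*, linear delay takes $\Theta(N^M)$ operations. If the labels are recycled, it never occurs.

Section II discusses earlier work, and Section III explains the attack through two examples. Section IV gives the model and the main results. Section V bounds delay in terms of cuts. Sections VI and VII prove the lower and upper bounds, Section VIII treats labels, and Section IX concludes.

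## II. Related Work

One line of work studies throughput and delay with bounded neighborhoods. After [1], Kim and Srikant [3] obtained full rate and logarithmic delay for all but a vanishing fraction of the peers in random regular digraphs. Their analysis again uses an overlay with the uniform distribution. Venkatakrishnan and Viswanath [4] take a deterministic approach with a structured overlay.

A second line designs overlays for adversarial churn. Pandurangan, Robinson and Trehan [5] point out that the guarantees of [2] degrade under adversarial deletions, and they maintain an expander by a different method. Drees, Gmyr and Scheideler [6] resist churn by continually reconfiguring the network. Awerbuch and Scheideler [7] counter join–leave attacks by relocating existing peers. These works change the maintenance algorithm. We know of no published determination of the delay of the unmodified algorithm as a function of the number of adaptive joins and departures.

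Several of our tools are classical. Placing points in cubes along a diagonal is the usual way to find long chains among random points; Bollobás and Winkler [8] study these chains in any dimension. Our encoding uses Cartesian trees [9], and the coding argument in Lemma 2 follows Koetter and Médard [10]. Rings ordered by random coordinates appear, for example, in [11].

## III. Two Examples

Cut each cycle at the source, so that it becomes a linear order of the other peers. Suppose all $M$ orders begin with the same sequence of $j$ peers. We call this sequence a *spine*. Every remaining peer is then more than $j$ hops from the source.

First consider departures. The first $N^{1-1/M}$ peers of the $M$ orders have a common member with constant probability. Removing the other peers in these prefixes makes that member the start of a spine, and the procedure can be repeated. It runs out of peers after about $N^{1/M}$ repetitions.

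Now allow joins. A newcomer lands behind the spine in all orders with constant probability, and can be removed otherwise. The accepted newcomers restore the rest of the network to a uniformly random state, because a departed peer leaves no trace in a cycle. The spine can therefore keep growing at a cost of $O(N^{1-1/M})$ operations per hop.

The harder task is to show that no strategy does better once the spine is the dominant term. One cannot regard the overlay as a subset of $N+T$ independently placed points. That would bound the delay by $O((N+T)^{1/M})$, and the second example exceeds this bound.

## IV. System Model

Throughout, $M\ge2$ is fixed, logarithms are natural, and constants may depend on $M$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

### A. Pairing Algorithm and Adversary

An *overlay* on $n$ peers is the union of $M$ directed Hamiltonian cycles, called *layers*. One peer is the source, which never leaves. *Order $m$* lists the other peers along layer $m$, starting after the source. The $n$ edges of the layer correspond to the $n$ gaps of this order, including its two ends.

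The initial overlay $G_0$ has $N$ peers and independent uniform layers. There are two operations.

- **Join.** A new peer enters a uniformly random gap of each order, independently across orders and of the past.
- **Departure.** A specified peer is deleted from every order.

An *adversary with budget $T$* performs at most $T$ operations. It chooses each one knowing the whole past, and it keeps the population in $[N/2,2N]$. The overlay after $t$ operations is $G_t$; it stays unchanged once the adversary stops.

### B. Chunk Dissemination

In each timeslot, a peer may send one chunk-sized packet along one outgoing edge. The packet can be used from the next timeslot. The *rate* is the number of chunks generated per timeslot, and rate one is the asymptotic capacity [1]. The *delay* is the largest time from the generation of a chunk until every peer can recover it.

The *depth* of an overlay is the largest distance from the source to a peer. Depth is a lower bound on delay at every positive rate, with or without coding.

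We also refer to the algorithm of [1] with $M=2$ and a fixed integer $K\ge3$. It has rate $1-1/K$ and splits the chunks into $K-1$ colors. Every peer independently chooses a uniform color. The *flow graph* of a color consists of layer 1 and the layer-2 edges whose tails chose that color. By [1, Lemma 2], the delay is at most $K$ times the largest depth of a flow graph.

### C. Bounds on Delay

Define

$$\lambda=\frac{T}{N^{1-1/M}},\qquad \Lambda(x)=\log N\cdot\log\Big(2+\frac{\log N}{\log(2+1/x)}\Big),\qquad \Delta=\min\{N,\lambda+\Lambda(\lambda)\}.$$

We have $\Lambda(x)=\Omega(\log N)$ for all $x>0$, and $\Lambda(x)=\Theta(\log N\log\log N)$ for $x\ge1$. Multiplying $x$ by a constant changes $\Lambda(x)$ by at most a constant factor.

**Proposition 1.** *The following hold uniformly in $T\ge1$.*

*(a) Some adversary with budget $T$ w.h.p. leaves at least half of the peers at distance $\Omega(\Delta)$ from the source. It keeps the population between $N-o(N)$ and $N$.*

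*(b) Against every adversary with budget $T$, w.h.p. every $G_t$ with $t\le T$ has diameter $O(\Delta)$. It also supports delay $O(\Delta)$, both at rate $1/M$ without coding and at rate one with linear coding over a field with more than $4MN^2$ elements.*

*(c) Let $M=2$, fix $K\ge3$, and suppose the peers' colors are hidden from the adversary. Then the algorithm of [1] w.h.p. has delay $O(\Delta\log N)$ on $G_T$.*

To see what a different insertion rule can achieve, give each non-source peer a label in $[0,1]^M$, and let order $m$ sort the peers by the $m$-th coordinate. The adversary may see the labels.

- With *fresh labels*, every peer draws an independent uniform label.
- With *pooled labels*, $2N$ independent uniform labels are drawn once. Each peer takes the unused label of smallest index and returns it on departure.

If churn is independent of the labels, both rules give independent uniform layers at each time, as the rule of [1] does.

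**Proposition 2.** *Let $T\ge N$.*

*(a) With fresh labels, some adversary w.h.p. forces depth $\Omega(\min\{N,T^{1/M}\})$. Proposition 1(b) holds with $\Delta$ replaced by $\min\{N,T^{1/M}\}$.*

*(b) With pooled labels, some adversary w.h.p. forces depth $\Omega(N^{1/M})$. Proposition 1(b) holds with $\Delta$ replaced by $N^{1/M}$, even with an unlimited budget.*

*(c) For $M=2$, at most $N/2$ departures force depth $\Omega(\sqrt N)$ in any overlay on $N$ peers. Thus no insertion rule improves on (b) by more than a constant factor when $M=2$.*

## V. Throughput and Delay Analysis

This section reduces all the upper bounds to one graph parameter. For a nonempty proper subset $A$ of the peers, let $\partial(A)$ count the edges leaving $A$, with multiplicity. Each layer contributes one edge for each maximal run of $A$ along it. Hence $\partial(A)=\partial(A^c)\ge M$.

Cutting a layer at the source creates at most one extra run, and the other layers contribute at least one edge. We therefore have:

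$$\text{in each order, the non-source peers of }A\text{ form at most }\partial(A)\text{ intervals.}\tag{1}$$

Define

$$W(G)=\max_{(v_1,\dots,v_n)}\ \sum_{k=1}^{n-1}\frac1{\partial(\{v_1,\dots,v_k\})},$$

where the maximum is over all enumerations of the peers. Clearly $W(G)\le n$.

**Lemma 1.** *Let $F$ be a digraph on the peers of $G$ with in-degrees at most $2M$. Let $u,v$ be peers and $0<\alpha\le1$. Suppose every set $A$ that contains $u$ but not $v$ is left by at least $\alpha\,\partial(A)$ edges of $F$. Then $\operatorname{dist}_F(u,v)\le3MW(G)/\alpha$.*

*Proof.* Enumerate the peers by distance from $u$ in $F$. Let $B_i$ be the ball of radius $i$, and put $\nu_i=|B_{i+1}\setminus B_i|$. While $v\notin B_i$, we have $\partial(B_i)\le2M\nu_i/\alpha$.

Adding a peer to a set raises $\partial$ by at most $M$. So each of the $\nu_i$ prefixes of sizes $|B_i|,\dots,|B_{i+1}|-1$ has $\partial\le3M\nu_i/\alpha$. These prefixes contribute at least $\alpha/(3M)$ to the sum defining $W(G)$. ∎

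**Lemma 2.** *Let $G$ be an overlay with between $N/2$ and $2N$ peers. Its diameter is $O(W(G))$. It supports delay $O(W(G))$ at rate $1/M$ without coding, and at rate one with coding over any field with more than $4MN^2$ elements. For $M=2$ and fixed $K\ge3$, the algorithm of [1] has delay $O(W(G)\log N)$ w.h.p. over the colors.*

*Proof.* Lemma 1 with $F=G$ bounds the diameter. At rate $1/M$, let each peer forward each new chunk to its $M$ children in the next $M$ timeslots. Successive chunks follow the same timetable shifted by $M$, so they never conflict. The delay is at most $M$ times the depth.

*Full rate.* Fix a receiver $v$, give every edge capacity one, and augment a flow from the source to $v$ along shortest residual paths. After $j<M$ augmentations, a separating set $A$ is left by $\partial(A)-j\ge\partial(A)/M$ residual edges. By Lemma 1, the next path has length at most $3M^2W(G)$. We obtain $M$ edge-disjoint paths to $v$ of total length $\ell_v\le\min\{3M^3W(G),\,Mn\}$.

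Group the timeslots into rounds of length $M$, and use every edge once per round. Each edge carries a fixed linear combination of the $M$ packets that its tail received in the preceding round. The source uses the $M$ chunks generated in that round instead.

Write sequences indexed by rounds as power series in $z$. Peer $v$ receives $y_v(z)=A_v(z)x(z)$, where $x$ is the vector of chunks and $A_v$ is an $M\times M$ matrix. The coefficient of $z^{\ell_v}$ in $\det A_v$ is a polynomial of degree at most $\ell_v$ in the coding coefficients. It is nonzero, because routing along the $M$ paths gives $\det A_v=\pm z^{\ell_v}$.

The product of these polynomials over all $v$ has degree at most $4MN^2$. Some choice of coefficients therefore makes all of them nonzero. Then $\det A_v=z^{e}f(z)$ with $e\le\ell_v$ and $f(0)\ne0$, and

$$z^{e}x=f^{-1}\operatorname{adj}(A_v)\,y_v .$$

Thus $v$ recovers each round of chunks at most $\ell_v$ rounds later.

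*The algorithm of [1].* A flow graph keeps each layer-2 edge independently with probability $q=1/(K-1)$. At most $(2N)^{2r}$ sets have $r$ runs in layer 1. Let $A$ be one of them, and let $C$ be a large constant depending on $K$.

If $\partial(A)<Cr\log N$, layer 1 alone supplies $\partial(A)/(C\log N)$ outgoing edges. Otherwise at least $\partial(A)/2$ layer-2 edges leave $A$. By Chernoff's bound, at least $q\,\partial(A)/4$ of them are kept, except with probability $e^{-q\partial(A)/16}\le(2N)^{-3r}$. Take a union bound over sets and colors, and apply Lemma 1 with $\alpha=\Omega(1/\log N)$. ∎

## VI. Attacks on the Pairing Algorithm

We use two attacks. The first makes the examples of Section III precise.

**Proposition 3.** *If $\lambda\ge\log N$, some adversary with budget $T$ w.h.p. leaves at least half of the peers at distance $\Omega(\min\{N,\lambda\})$ from the source. The population stays between $N-o(N)$ and $N$.*

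*Proof.* Put $\ell=\lceil N^{1-1/M}\rceil$. The adversary maintains a spine, initially empty, and a *reservoir* $R$ consisting of the other non-source peers. It runs

$$J=\Big\lfloor\min\Big\{\frac N4,\ \frac{T}{2^{M+3}M\ell}\Big\}\Big\rfloor$$

phases, each with two steps.

1. Inspect the first $\ell$ reservoir peers in each order. If some peer occurs in all $M$ lists, append one such peer to the spine. Remove all other inspected peers.
2. Add peers until the population is $N$. Inspect only whether each newcomer lies behind the whole spine in every order, and remove it at once if it does not.

Conditional on everything inspected, the $M$ orders of $R$ remain independent and uniform. Step 1 preserves this, because it restricts the uninspected parts of the orders to a common set. Step 2 preserves it because an accepted newcomer enters independent uniform gaps of the reservoir.

Let $X$ count the common peers in Step 1. Then $EX=\ell^M/|R|^{M-1}\ge1$. Two given peers both occur in all lists with probability at most $(\ell/|R|)^{2M}$, so $EX^2\le EX+(EX)^2$. Hence $P[X>0]\ge1/2$. Since $J\to\infty$, the final spine has at least $J/4$ peers w.h.p.

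The population stays in $[N-M\ell,N]$, and the reservoir always contains more than $N/2$ peers. Each newcomer is therefore accepted with conditional probability at least $2^{-M}$. At most $JM\ell$ acceptances are needed, so w.h.p. there are at most $2^{M+1}JM\ell$ joins. The total number of operations is then at most $2^{M+3}JM\ell\le T$. Every reservoir peer lies beyond the spine. ∎

For smaller budgets, a branching structure is more effective. The adversary replaces each node of an $M$-ary tree by a path that all layers share. Level $j$ has $M^j$ nodes, so less can be spent on each of them. For $\lambda=1$, the affordable path length is about $\log N/(j+\log\log N)$, and summing over levels gives order $\log N\log\log N$.

**Proposition 4.** *If $N^{-1}\le\lambda\le1$, then w.h.p. at most $\lambda N^{1-1/M}$ departures suffice to leave at least half of the peers at distance $\Omega(\Lambda(\lambda))$ from the source.*

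Appendix A gives the construction. Applying Proposition 4 with $\min\{\lambda,1\}$ gives distance $\Omega(\Lambda(\lambda))$ for every budget. If $\lambda<\log N$, this is already $\Omega(\Delta)$. Otherwise the adversary uses the better of the two attacks. This proves Proposition 1(a).

## VII. Cuts of the Overlay

By Lemma 2, Proposition 1(b) and (c) follow from the next result.

**Proposition 5.** *Against every adversary with budget $T$, w.h.p. $W(G_t)=O(\Delta)$ for all $t\le T$.*

The proof has three steps.

**Step (i):** Sets much larger than $T$ inherit the expansion of $G_0$.

**Step (ii):** A smaller set with few outgoing edges is unlikely to contain any specified order pattern.

**Step (iii):** A long nested sequence of small cuts would contain one of a small family of patterns. Excluding these patterns bounds $W$.

### A. Expansion of Large Sets

**Lemma 3.** *There are constants $h>0$ and $\beta\in\mathbb N$ such that, w.h.p., the following holds for all $t\le T$. If $G_t$ has $n$ peers and $\beta T\le|A|\le n/2$, then $\partial(A)\ge h|A|/2$.*

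*Proof.* Expansion of $G_0$ is well known [2]; we include a short count. In a random layer, the positions of a fixed $k$-set form a uniform $k$-subset of $\mathbb Z_N$. A subset with $r$ runs is determined by their starts and lengths, giving at most $\binom Nr\binom kr$ possibilities. So at most $(e^2N/(h^2k))^{hk}$ subsets have at most $hk$ runs.

Using two layers, the expected number of $k$-sets with $\partial\le hk$ is at most

$$\binom Nk^{-1}\Big(\frac{e^2N}{h^2k}\Big)^{2hk}\le\Big[(e/h)^{4h}(k/N)^{1-2h}\Big]^k\le(k/N)^{k/2}$$

for $k\le N/2$ and a sufficiently small constant $h$. These bounds sum to $o(1)$.

Now take $A$ in $G_t$ with $|A|\le n/2$. At least $|A|-T$ initial peers belong to $A$, and at least $|A|-T$ do not. Follow the members of $A$ that are present at times $0,\dots,t$. Each operation changes their number of outgoing edges by at most $M$. Therefore $\partial(A)\ge h(|A|-T)-MT$, and we may take $\beta=\lceil2(h+M)/h\rceil$. ∎

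### B. Distribution of Order Patterns

Given $k$ non-source peers, number them $1,\dots,k$ according to order 1. Their *type* is the list of the $M-1$ permutations in which they appear in the other orders.

**Proposition 6.** *There is a constant $C_0$ with the following property. Fix an adversary with budget $T$, integers $w,k\ge1$, and a type on $k$ peers. With probability at most*

$$N^{Mw}(C_0\lambda/k)^{Mk},\tag{2}$$

*some $G_t$ has a proper subset $A$ with $|A|\le\beta T$ and $\partial(A)\le w$ that contains $k$ peers of that type.*

Appendix B contains the proof. The idea is to identify the $k$ peers using order 1 alone, at a cost of about $T/k$ possibilities per peer. In each other order, we record how far the peer landed from an earlier member of the pattern. This also costs about $T/k$ possibilities, while each specified landing has probability $O(1/N)$. The resulting factor per peer is $(T/k)^MN^{-(M-1)}=(\lambda/k)^M$.

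### C. Nested Cuts

We state the last step in a form that also applies to labels.

**Lemma 4.** *Consider a random family of overlays with at most $2N$ peers each. Let $\eta>0$ and $\sigma\le\infty$. Suppose that, for every $w,k\ge1$ and every type on $k$ peers, the following event has probability at most $N^{Mw}(\eta/k)^{Mk}$: some overlay has a proper subset $A$ with $|A|\le\sigma$ and $\partial(A)\le w$ that contains $k$ peers of that type.*

*Then, w.h.p., every enumeration of every overlay in the family satisfies*

$$\sum_{k\le\min\{\sigma,n-1\}}\frac1{\partial(\{v_1,\dots,v_k\})}=O(\eta+\Lambda(\eta)).$$

*Proof.* A *$(w,d)$-chain* is a sequence $\emptyset=A_0\subset A_1\subset\dots\subset A_d$ of proper subsets of one overlay such that

$$|A_d|\le\sigma,\qquad|A_i\setminus A_{i-1}|>w,\qquad\partial(A_i)\le w\quad(1\le i\le d).$$

Given a chain, choose $w$ non-source peers from each $A_i\setminus A_{i-1}$ and assign them class $i$. This selects $k=wd$ peers. We count their possible types.

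In any one order, their classes form a word $c_1,\dots,c_k$. By (1), the letters that are at most $i$ form at most $w$ intervals. So at most $2w$ adjacent pairs have one letter at most $i$ and the other greater than $i$. Summing over $i$ gives

$$c_1+\sum_j|c_{j+1}-c_j|\le d+2wd\le3k.$$

There are at most $2^k\binom{4k}k\le32^k$ such words.

The type is determined by the $M$ words and by a permutation of each class in each order $m\ge2$. There are thus at most $32^{Mk}(w!)^{d(M-1)}\le(32^Mw^{M-1})^k$ possible types. The hypothesis, applied with $A=A_d$, gives

$$P[\text{a }(w,d)\text{-chain exists}]\le\big[N(\xi_w/d)^d\big]^{Mw},\qquad\xi_w=32\eta\,w^{-1/M}.$$

Set

$$d_w=\Big\lceil e\xi_w+\frac{2\log N}{\max\{1,\log(1/\xi_w)\}}\Big\rceil.$$

Then $\xi_w/d_w\le\min\{1/e,\xi_w\}$, so $(\xi_w/d_w)^{d_w}\le N^{-2}$. Except with probability $\sum_wN^{-Mw}=o(1)$, there is no $(w,d_w)$-chain for any $w$.

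Fix an enumeration, and consider its prefixes of size at most $\sigma$ with $w/2<\partial\le w$. There are fewer than $(w+1)d_w$ of them, since otherwise every $(w+1)$-st one would give a $(w,d_w)$-chain. They contribute at most $4d_w$ to the sum.

It remains to sum $d_w$ over $w=2^j$ with $0\le j=O(\log N)$. The terms $e\xi_w$ sum to $O(\eta)$, and rounding contributes $O(\log N)$.

If $\eta\le1$, put $a=\log(2+1/\eta)$. Then $\max\{1,\log(1/\xi_{2^j})\}=\Omega(j+a)$, so the remaining terms sum to

$$O\Big(\log N\sum_{0\le j\le O(\log N)}\frac1{j+a}\Big)=O(\Lambda(\eta)).$$

If $\eta>1$, the first $O(1+\log\eta)$ remaining terms are each $O(\log N)$, and the others sum to $O(\log N\log\log N)$. Young's inequality gives $\log\eta\log N\le\eta+\log N\log\log N$, which completes the bound. ∎

*Proof of Proposition 5.* Since $\partial(A)=\partial(A^c)$, reversing an enumeration shows that it suffices to consider prefixes of size at most $n/2$. Those of size at least $\beta T$ contribute $O(\log N)$ by Lemma 3. The others contribute $O(\lambda+\Lambda(\lambda))$ by Proposition 6 and Lemma 4, with $\sigma=\beta T$ and $\eta=C_0\lambda$. Finally, $W(G_t)\le2N$ always. ∎

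## VIII. Pairing by Labels

We now prove Proposition 2.

*Upper bounds.* All overlays use subsets of one collection of $Q$ independent uniform labels. Here $Q=N-1+T$ for fresh labels, and $Q=2N$ for pooled labels. The probability that some $k$ of these labels have a given type is at most

$$\binom Qk(k!)^{-(M-1)}\le(eQ^{1/M}/k)^{Mk}.$$

Apply Lemma 4 to the overlays on all subsets with at most $2N$ peers, taking $\sigma=\infty$ and $\eta=eQ^{1/M}$. W.h.p. all of them have $W=O(\min\{N,Q^{1/M}\})$. Lemma 2 gives the upper bounds in (a) and (b).

*Lower bounds in (a) and (b).* Put $\theta=1/(8M)$. Place $g$ consecutive cubes of side $\theta/g$ along the diagonal of $[0,\theta]^M$. Suppose $g\to\infty$ and we draw $\Omega(g^M)$ uniform labels. Each cube is occupied with probability bounded away from zero, and these events are pairwise negatively correlated. By Chebyshev's inequality, $\Omega(g)$ cubes are occupied w.h.p.

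Also, w.h.p. at most $N/4$ initial peers have a coordinate that is at most $\theta$. For (b), take $g=\lfloor N^{1/M}\rfloor$ and remove all these peers except one in each occupied cube. The retained peers form a spine.

For (a), remove all these peers and take $g=\lfloor\min\{N/4,T^{1/M}\}\rfloor$. Perform $\lfloor T/4\rfloor$ joins, removing each newcomer at once unless it occupies a previously empty cube. This builds a spine of length $\Omega(g)$ within the budget and the population limits.

*Part (c).* Divide each order into four intervals of nearly equal size. Some two intervals, one from each order, share at least $(N-1)/16$ peers. By the Erdős–Szekeres theorem [12], at least $\sqrt{N-1}/4$ of these peers appear in the same order or in opposite orders in the two intervals.

Remove the other peers of both intervals, which takes at most $N/2$ departures for large $N$. The retained peers form a path whose interior has edges only to and from its neighbors on the path. Its middle peer is at distance $\Omega(\sqrt N)$ from the source. ∎

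## IX. Conclusions

For fixed $M$ and a population within a factor of two of $N$, we have determined up to constants the delay that $T$ adaptive operations can force under the pairing algorithm of [1], [2]. The uniform distribution of the overlay under oblivious churn does not determine its resistance to adaptive churn. For $M=2$, three rules with that same distribution reach linear delay after $\Theta(N^{3/2})$ operations, after $\Theta(N^2)$ operations, and never. The last rule requires a known population bound and a way to reclaim labels.

Some questions remain. Our matching upper bound at full rate uses coding, and we do not know whether the factor $\log N$ in Proposition 1(c) can be removed. For $M\ge3$, a carefully designed pool of labels might improve on $N^{1/M}$. We have also not analyzed chunks that are in transit while the overlay changes.

## Appendix

### A. Proof of Proposition 4

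Put $a=\log(2+1/\lambda)$ and $b=a+\log\log N$. Let $\gamma>0$ be a small constant, fixed below. If $b>\gamma\log N$, then $\Lambda(\lambda)=O(\log N)$, and the out-degree bound proves the claim without any departures. So assume $b\le\gamma\log N$, and set $J=\lfloor\gamma\log N\rfloor$.

Represent the initial orders by $N-1$ independent uniform points of $[0,1]^M$. The adversary can sample these points conditionally on the orders. W.h.p. they contain a Poisson process of intensity $N/2$, under the usual coupling.

**Cubes and slabs.** Let $g=\lfloor N^{1/M}\rfloor$, and for $1\le j\le J$ define

$$\delta_j=\frac{\lambda N^{-1/M}}{4M(2M)^j},\qquad I_j=\Big(\sum_{i<j}\delta_i,\ \sum_{i\le j}\delta_i\Big].$$

These consecutive intervals lie in $(0,1/g)$. An *address* $u\in\{0,\dots,g-1\}^M$ specifies the level-$j$ cube $\prod_m(u_m/g+I_j)$. The $m$-th *slab* of this cube is $\{x:x_m\in u_m/g+I_j\}$.

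Place $L$ equal subcubes of side $\delta_j/L$ along the cube's diagonal, where $1\le L\le\log N$. Each contains a Poisson point with probability at least

$$\frac14\Big(\frac{\lambda}{4M(2M)^jL}\Big)^M\ge e^{-C_1(j+b)}$$

for a constant $C_1\ge1$. Choose

$$L_j=\Big\lfloor\frac{\log N}{2MC_1(j+b)}\Big\rfloor,$$

and choose $\gamma$ so that $4MC_1\gamma\le1$ and $\gamma(1+\log 2M)\le1/(4M)$. Then $1\le L_j\le\log N$ and $e^b(2M)^J\le N^{1/(4M)}$.

Call a level-$j$ cube *good* if all its $L_j$ diagonal subcubes contain Poisson points. This has probability at least $N^{-1/(2M)}$, independently for disjoint cubes. Chernoff's bound and a union bound show that w.h.p. both of the following hold.

1. Fix any $j$, $m$ and value of $u_m$. Among the $g$ addresses whose other coordinates all equal a common value, more than $2M^J$ give good level-$j$ cubes. Indeed, the expected number is at least $gN^{-1/(2M)}$, while $M^J\le N^{1/(4M)}$.
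2. Every level-$j$ slab contains at most $2N\delta_j$ peers. Here $N\delta_j\ge N^{3/8}/(4M)$.

**The tree.** Build a complete $M$-ary tree with levels $0,\dots,J$. Its root is the source, with address zero. The $m$-th child of a node inherits that node's $m$-th coordinate. Its other coordinates take a common value, chosen so that its cube is good.

At level $j$, we avoid all coordinate values of the preceding level and all values already chosen at this level. This excludes at most $2M^j$ values, so property 1 permits the choice. By induction, distinct nodes at the same level differ in every coordinate. Since different levels use different intervals $I_j$, all slabs in a given direction are disjoint.

For each non-root node, keep one peer from each diagonal subcube and remove all other peers in its $M$ slabs. No kept peer lies in a slab of another node. The number of departures is at most

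$$\sum_{j\ge1}M^j\cdot M\cdot2N\delta_j\le\tfrac12\lambda N^{1-1/M}.$$

The kept peers of a node now form the same consecutive sequence in every order. In order $m$, that sequence is followed immediately by the sequence of its $m$-th child, because their slabs are adjacent. The same holds for the source and its children.

Any path from the source to a peer outside the tree therefore has length at least $\sum_jL_j$. Only $o(N)$ peers were removed or placed in the tree. Finally,

$$\sum_{j=1}^JL_j\ge\frac{\log N}{4MC_1}\log\Big(1+\frac J{b+1}\Big).$$

Put $x=\log N/a$, so that $1\le x\le\log N$. For large $N$,

$$\frac{\log N}{b+1}\ge\frac12\min\Big\{x,\frac{\log N}{1+\log\log N}\Big\}\ge\frac{\sqrt x}2.$$

Hence $J/(b+1)\ge\gamma\sqrt x/4$, and $\sum_jL_j=\Omega(\log N\log(2+x))=\Omega(\Lambda(\lambda))$. ∎

### B. Proof of Proposition 6

We may assume that the adversary is deterministic and that $k\le\beta T$. Put $U=(\beta+1)T$. Suppose the event occurs at time $t$, for a set $A$ and a $k$-set $S\subseteq A$. Number the members of $S$ by order 1. Call a member *old* if it belongs to $G_0$, and *new* otherwise. No member departs before all members have arrived.

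We assign a code to $S$, count the codes, and bound the probability of each one.

**Windows.** Extend each order to all non-source peers that are ever present. To do so, keep departed peers as placeholders and put each newcomer directly after its current predecessor. The distance between two peers in an order is the difference of their positions. At any time, it is at most their distance in the extended order.

By (1), the non-source peers of $A$ form at most $w$ intervals in each order at time $t$. Call the hulls of these intervals in the extended order *windows*. They are disjoint. Apart from members of $A$, they contain only peers absent from $G_t$, of which there are at most $T$. Thus, in each order, at most $w$ windows cover $S$, and their total size is at most $U$.

**Light vectors.** Call a vector of $k$ positive integers *light* if its $j$-th largest entry is at most $2U/j$ for every $j$. A light vector $y$ satisfies $\rho\sum_i\sqrt{y_i}\le2k$, where $\rho=\sqrt{k/(2U)}$. The number of light vectors is therefore at most

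$$e^{2k}\Big(\sum_{y\ge1}e^{-\rho\sqrt y}\Big)^k\le e^{2k}(2/\rho^2)^k=(4e^2U/k)^k.\tag{3}$$

Since $k\le U$, replacing entries by 1 preserves lightness.

**The code for order 1.** Record which members are old. For the first old member $i$ in each window, record its initial position and set $x_i=1$. For any other old member, let $x_i$ be its initial distance from the preceding old member. The latter distances sum to at most $U$.

For each maximal block of consecutive new members, record its Cartesian tree. The root is the member that arrived first, and the left and right subtrees are defined recursively. There are at most $4^k$ choices for all these trees.

For a new member $i$, the trees determine the nearest members $i^-<i<i^+$ that were present before it. An end of the order is used if there is no such member on one side. Let $x_i$ count the joins that land between $i^-$ and $i^+$ in order 1, after both are present, up to and including the join of $i$.

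During this period, $i^-$ and $i^+$ are consecutive among the members present, and $i$ is the next member to arrive between them. Each join is therefore counted for at most one $i$. These counts sum to at most $T$, so the whole vector $x$ is light.

This part of the code lets a decoder identify every member as soon as it appears, using only its position in order 1 and the past. The old members are read from the initial order. Between any two consecutive identified members, the decoder counts joins until it reaches the count $x_i$ of the member prescribed by the tree. It then declares that newcomer to be member $i$.

**The code for order $m\ge2$.** Rank the old members first, according to order $m$, and then the new members by arrival time. The first-ranked member of each window is a *leader*; set $y_i=1$ for leaders.

For a non-leader $i$, let $y_i$ be its distance in order $m$, at the time it appears, from the nearest member of earlier rank. Record which side that member is on. For an old non-leader, it is the preceding old member.

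Fix an integer $s\ge1$. Within a window, the leader and all non-leaders with $y_i\ge s$ are pairwise at distance at least $s$ in the extended order. Indeed, the later-ranked member of any such pair was at distance at least $s$ from the other when it appeared. There are consequently at most $U/s$ non-leaders with $y_i\ge s$ over all windows. Hence $y$ is light.

By (3), the number of codes that can arise is at most

$$2^k\cdot4^k\cdot2^kN^w\cdot3^{(M-1)k}\cdot(4e^2U/k)^{Mk}\le N^w(C_2U/k)^{Mk}\tag{4}$$

for a constant $C_2$. The successive factors count the old set, the trees, the recorded initial positions, the leader and side marks, and the $M$ light vectors.

**Probability of a code.** Fix one of these codes and run the decoder. Declare failure if an identified member departs before all are identified, or if a prescription of the code is violated. Let $k_0$ be the number of old members.

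Reveal the initial order 1, which identifies the old members. In order $m\ge2$, their positions form an independent uniform injection into $\{1,\dots,N-1\}$. The type and the code determine all these positions from those of the old leaders. If there are $r_m$ old leaders, the probability of meeting the prescriptions is at most

$$\frac{N^{r_m}}{(N-1)(N-2)\cdots(N-k_0)}\le N^{r_m}(3/N)^{k_0}$$

for large $N$. We used $n(n-1)\cdots(n-k_0+1)\ge(n/e)^{k_0}$.

At each join, reveal the gap in order 1 first. The decoder now knows whether the newcomer is a member, and which one. Suppose it is member $i$, and $i$ is a non-leader in order $m$. The type identifies its neighbor on the recorded side among the members already present. The distance $y_i$ then prescribes at most one gap of order $m$.

Conditional on the past and on order 1, the remaining gaps are independent and uniform among at least $N/2$ choices. Each prescription is therefore met with conditional probability at most $2/N$. Formally, multiply the indicator of no failure by $N/2$ for each prescription tested. This gives a nonnegative supermartingale, so the bounds multiply even though the arrival times are adaptive.

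Each order has at most $w$ leaders in total. The probability that the code is realized is thus at most

$$\big[N^w(3/N)^k\big]^{M-1}.$$

Multiplying by (4), and using $U=(\beta+1)\lambda N^{1-1/M}$, gives (2). ∎
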